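# The Optimal Time for High-Precision Least Squares by Vector Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative double sketching solves a tall $N\times d$ least-squares problem to statistical precision in $O(Nd)$ time. Beyond that precision, its cost grows linearly in $\log(1/\epsilon)$. We prove that such growth is unavoidable for all algorithms that operate through linear combinations of rows or columns and inner products between them. This class contains sketching, Krylov, Kaczmarz, stochastic gradient and coordinate methods, and their hybrids. Memory, randomness and scalar computation are unrestricted, and inner products are accurate to $d^{1/5}$ bits. For $2^{-d^{1/5}}\le\epsilon\le N^{-45}$, every such algorithm needs $\Omega(Nd\log(1/\epsilon)/\log N)$ time, even on Gaussian data. The bound is tight for $N\ge d^{2+\gamma}$, with any fixed $\gamma>0$. The main tool is a change of variables that makes the likelihood of adaptively chosen quadratic measurements nearly that of linear ones.

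## 1. Introduction

Given $A\in\mathbb R^{N\times d}$ of full column rank and a unit vector $y\in\mathbb R^N$, the least-squares problem asks for

$$x^*:=\arg\min_{x\in\mathbb R^d}\|Ax-y\|^2=(A^\top A)^{-1}A^\top y. \tag{1}$$

We say that $\hat x$ has precision $\epsilon$ if $\|A(\hat x-x^*)\|\le\epsilon$.

Classical evaluation of (1) takes $O(Nd^2)$ operations. Randomized preconditioning (Rokhlin & Tygert, 2008) and the iterative Hessian sketch (Pilanci & Wainwright, 2016) replace the Hessian by a cheap approximation. What remains is one gradient per iteration, at cost $O(Nd)$.

Wang, Ouyang & Xu (2022) identified these gradients as the bottleneck. Their iterative double sketching (IDS) uses gradient sketches of geometrically increasing size and reaches precision about $\sqrt{d/N}$ in linear time. Once the sketch size reaches $N$, it returns to full gradients. Variance reduction makes each full gradient worth about $\log(N/d)$ bits of precision (Dereziński, 2022), but the cost remains linear in $\log(1/\epsilon)$. Could a better way of approximating gradients remove this factor?

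A negative answer has to overcome two difficulties.

The first is that the algorithms of interest store a preconditioner and can see every row. A model that only counts row accesses lets them solve the problem in one pass. The lower bound must charge for the computation itself.

The second is that this computation is nonlinear in the data. A stochastic gradient step takes the inner product of two vectors that both depend on $A$, so Gaussian data do not stay Gaussian after conditioning. Counting the returned numbers is not enough, because $O(\log n)$ adaptive continuous measurements can approximate any vector in $\mathbb R^n$ (Krieg et al., 2024). Counting bits is not enough either, because the solution has only about $d\log(1/\epsilon)$ bits.

### 1.1. Our Contributions

We define *vector algorithms*, which pay $d$ for an inner product of length $d$ and $N$ for one of length $N$. We prove that they need time $\Omega(Nd\log(1/\epsilon)/\log N)$ (Theorem 3.1). This holds even if a sketch with $N/10$ rows is supplied for free, and it uses no complexity-theoretic assumption.

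The proof has two parts. One shows that approximating $k$ Hessian–vector products costs $\Omega(kNd)$, even when the algorithm chooses the vectors (Theorem 3.2). The other converts this into a bound on the precision gained per unit of time.

A matching upper bound follows by retuning the sketches of Wang et al. (2022). Thus vector algorithms reach every inverse-polynomial precision in linear time, and nothing finer.

*Table 1. Time to reach precision $\epsilon$, for $N\ge d^{2+\gamma}$ and $2^{-d^{1/5}/3}\le\epsilon\le N^{-45}$. The last three rows refer to Gaussian or polynomially conditioned data.*

| Method | Time |
|---|---|
| IDS (Wang et al., 2022) | $O(Nd\log(1/\epsilon))$ |
| Variance-reduced Newton (Dereziński, 2022) | $O(Nd\log N+Nd\log(1/\epsilon)/\log N)$ |
| Algorithm 1 | $O(Nd\log(1/\epsilon)/\log N)$ |
| Input size | $Nd$ |
| **Every vector algorithm (Theorem 3.1)** | $\Omega(Nd\log(1/\epsilon)/\log N)$ |

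### 1.2. Related Work

Optimality is known within several families of update rules. Lacotte & Pilanci (2020) treat first-order methods with a fixed sketched preconditioner. Hannah et al. (2018) prove a finite-sum lower bound with a similar logarithmic denominator, for prescribed linear updates.

Braverman et al. (2020), Dereziński et al. (2026) and Shamir (2026) prove lower bounds on the number of full matrix–vector products. That model gives no discount for the sketched or stochastic gradients at issue here. Sharan et al. (2019) obtain precision-dependent bounds by restricting memory to be subquadratic, which excludes storing a dense preconditioner.

The closest models allow scalar measurements that are linear in the matrix (Rashtchian et al., 2020). Kacham & Woodruff (2023) bound the number of rounds of such measurements for matrix recovery. Our model adds quadratic measurements and allows full adaptivity. We know of no earlier time lower bound for (1) that grows with the precision and permits both these measurements and unrestricted memory.

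Several ingredients have classical sources. The model is analogous to the generic group model (Shoup, 1997). Conditional independence given a transcript and round elimination come from communication complexity; see Nisan & Wigderson (1993). Lemma A.4 is a quantitative form of an argument of Flanders (1962). It uses the maximal-volume principle (Goreinov & Tyrtyshnikov, 2001). The removal of quadratic errors at successively squared scales is patterned on Newton's method.

## 2. Vector Algorithm Framework

Throughout, $w:=d^{1/5}$.

Consider a program that holds *row registers* $A^\top u+v\in\mathbb R^d$ and *column registers* $Av+u\in\mathbb R^N$, where it knows $u$ and $v$. It learns scalars by taking inner products of registers. For example,

$$\langle A^\top u+v,\ A^\top u'+v'\rangle=\langle uu'^\top,AA^\top\rangle+\langle uv'^\top+u'v^\top,A\rangle+v^\top v'.$$

We allow all measurements of this form, with coefficient matrices of any rank.

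**Definition 2.1.** A *row query* and a *column query* are, respectively, functions

$$f(A)=\langle\Omega,AA^\top\rangle+\langle\Lambda,A\rangle,\qquad f(A)=\langle\Sigma,A^\top A\rangle+\langle\Lambda,A\rangle,$$

with $\Omega,\Sigma$ symmetric. The *size* of a query is the larger Frobenius norm of its two coefficient matrices.

A *vector algorithm* is a randomized procedure that knows $y$. It may first choose a matrix $S$ with at most $N/10$ rows and receive $SA$ for free. It then asks queries adaptively. Each answer has error at most $2^{-w}$ times the size of the query. A row query costs $d$, a column query costs $N$, and everything else is free.

Its *cost* is the maximum total over all runs. Its success probability must hold for every admissible way of answering, deterministic or random.

An exact-arithmetic method fits this definition if it tolerates errors of order $2^{-d^{1/5}}$. For inverse-polynomial $\epsilon$ and polynomial $N/d$, this is far finer than the target precision.

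A full gradient takes $N+d$ row queries, and a gradient sketched to $m$ rows takes $m+d$. A Kaczmarz or variance-reduced stochastic gradient step takes $O(1)$ row queries. A coordinate descent step takes $O(1)$ column queries. Reading a sketch with $r$ rows costs $rd^2$, as does its classical factorization.

Reading a single coordinate of a register is charged as an inner product. Methods that gain by manipulating individual entries, such as fast matrix multiplication or bit packing, are therefore outside the model.

## 3. Lower Bound with Gaussian Data

In this section, $d$ exceeds a sufficiently large absolute constant, $N$ and $d$ are even, $N\ge4d$, and $N^{45}\le2^w$.

**Theorem 3.1.** *Let $A$ have independent $\mathcal N(0,1)$ entries, and let $y$ be any fixed unit vector. Suppose $2^{-w}\le\epsilon\le N^{-45}$. Every vector algorithm that attains precision $\epsilon$ with probability at least $1/2$ has cost greater than*

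$$\frac{Nd}{24000}\left\lfloor\frac{\log(1/\epsilon)}{45\log N}\right\rfloor .$$

These matrices are well conditioned with high probability. The obstruction therefore persists after preconditioning.

The proof uses one particular way of answering. Put

$$n:=\lceil N/4\rceil,\quad p:=d/2,\quad k:=\lceil w\rceil,\quad \delta:=1/1200,\quad \eta:=2^{-2w}.$$

The *noisy oracle* for $X\in\mathbb R^{n\times p}$ accepts row and column queries $f$ of size at most one. It returns the point of $\eta\mathbb Z\cap[-N^3,N^3]$ nearest to $f(X)+\eta\zeta$, where $\zeta$ is a fresh standard Laplace variable.

There are at most $2^{3w}$ possible answers. The probability $\ell(u)$ of any given answer when $f(X)=u$ satisfies

$$\ell(u)\le e^{|u-u'|/\eta}\,\ell(u'). \tag{2}$$

**Theorem 3.2.** *Let $X\in\mathbb R^{n\times p}$ be standard Gaussian. A randomized procedure asks its noisy oracle at most $\delta nk$ row queries and $\delta pk$ column queries. It then outputs $V,W\in\mathbb R^{p\times k}$ with $V^\top V=I_k$. Then*

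$$\Pr\left\{\|X\|\le3\sqrt N,\ \ \|X^\top XV-W\|_F\le N^{-27}\right\}\le e^{-\delta pk}.$$

To prove Theorem 3.2, we perturb $k$ columns of $X$ without changing the answers. To first order, each query imposes one linear constraint. The second-order terms, however, are much larger than the noise.

A row query applies the same quadratic form to every column. This lets us cancel its second-order term by a much smaller perturbation of other columns. A further group of columns cancels the new error, and so on. After $O(\log w)$ groups, the error is below the noise. The resulting change of variables is triangular, so it preserves volume.

To deduce Theorem 3.1, we isolate two independent blocks $X,Y$ of $A$ such that each query splits into a query on $X$ and a query on $Y$. We divide the run into phases, each costing a small multiple of $Nd$.

Suppose one phase improved the precision by a large power of $N$. We could rerun that phase for $k+1$ resampled values of $Y$, keeping $X$ fixed. The normal equations would then reveal $k$ products with $X^\top X$, contradicting Theorem 3.2.

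## 4. Matching Algorithm with Iteration Efficient Sketching

Wang et al. (2022, Theorems 4.1 and 4.2) construct random $m\times N$ matrices $\hat S_{m,N}$ and $\check S_{m,N}$, for powers of two $m\le N$. They can be applied to a vector in $O(N)$ and $O(N\log N)$ operations, respectively. On a fixed $d$-dimensional subspace, each preserves squared norms up to a factor $1\pm\rho$ with probability at least $0.95$, provided, respectively, that

$$m\ge20\,d(d+1)/\rho^2,\qquad m\ge c\,\rho^{-2}d\log^3(20e^2d/\rho), \tag{3}$$

where $c$ is an absolute constant.

Algorithm 1 combines these sketches with the idea of oversampling the preconditioner (Lacotte & Pilanci, 2021). We include it to establish tightness.

**Algorithm 1.**

1. Pad with zero rows so that $N$ is a power of two. Choose powers of two $m\asymp N/\log N$ and $r\asymp m/d$.
2. Form $B=\check S_{r,m}\hat S_{m,N}A$, and invert $\tilde H=B^\top B$.
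3. Starting from $x_0=0$, iterate $x_{t+1}=x_t-\tilde H^{-1}A^\top(Ax_t-y)$.

**Proposition 4.1.** *Fix $\gamma>0$. Let $d$ be sufficiently large, $N\ge d^{2+\gamma}$ and $2^{-w/3}\le\epsilon\le N^{-45}$. Suppose the singular values of $A$ lie in $[\epsilon,1/\epsilon]$. Then Algorithm 1, run as a vector algorithm, attains precision $\epsilon$ with probability at least $0.9$. Its cost and its total number of arithmetic operations are both $O_\gamma(Nd\log(1/\epsilon)/\log N)$.*

A Gaussian matrix meets this singular value condition with high probability. Together with Theorem 3.1, this gives the following.

**Corollary 4.2.** *Under the conditions of Proposition 4.1, with $N,d$ even, the optimal worst-case cost of a vector algorithm with success probability $0.9$ is*

$$\Theta_\gamma\!\left(Nd\,\frac{\log(1/\epsilon)}{\log N}\right).$$

## 5. Discussion

For tall problems, each further $\log N$ bits of precision cost a vector algorithm as much as a constant number of full gradients. Within this class, no sketch schedule, momentum rule or variance reduction scheme removes the dependence on $\log(1/\epsilon)$ from IDS.

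The result is asymptotic, and we have not optimized the constants or the exponent $1/5$. When $N=d^{1+o(1)}$, the denominator should presumably be $\log(N/d)$, which our proof does not give.

Our union bound over transcripts needs finite precision, so exact real answers remain open. So do more general coordinatewise operations on registers.

## A. Proofs of Theoretical Results

### A.1. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Put $h:=wnk$.

We use without comment that $d$ is large, $p=w^5/2\le n$, $h\le N^2$ and $N^{45}\le2^w$. For $\beta\le1$, the unit ball of a space of dimension at most $K$ has a $\beta$-net with at most $(3/\beta)^K$ points.

### A.2. Proof of Theorem 3.1

We first record two standard estimates.

**Lemma A.1.** *Let $g$ be a Gaussian vector with any mean and covariance $G$.*

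*(a) If $G$ has at least $\nu$ eigenvalues that are at least one, then $\Pr\{\|g\|\le r\}\le(er^2/\nu)^{\nu/2}$.*

*(b) If $\|G\|\le\lambda$ and $\operatorname{tr}G\ge\sigma$, then $\Pr\{\|g\|^2\le\sigma/2\}\le e^{-\sigma/(16\lambda)}$.*

*Proof.* We have $\mathrm E\,e^{-t\|g\|^2}\le\det(I+2tG)^{-1/2}$. Apply Markov's inequality with $t=\nu/(2r^2)$ for (a). For (b), take $t=1/(4\lambda)$ and use $\log(1+u)\ge u-u^2/2$. □

*Proof of Theorem 3.1.* We use Theorem 3.2, which is proved independently in Section A.3. Two steps are deferred to Lemmas A.2 and A.3.

Let $T=\lfloor\log(1/\epsilon)/(45\log N)\rfloor$ and $t_0=\delta Nd/20$, so that $1\le T\le k$. Suppose an algorithm succeeds with probability at least $1/2$ at cost at most $Tt_0$.

**Splitting the matrix.** Divide $A$ into four blocks $A_{ij}$ of size $(N/2)\times p$.

Choose $O_1\in\mathbb R^{(N/2)\times n}$ with orthonormal columns. We require them to be orthogonal to the columns of $A_{12}$, the first half of $y$, and the first half of each row of $S$. This is possible because $N/2-p-1-N/10\ge n$. Choose $O_2$ similarly, using $A_{21}$ and the second halves. Define

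$$X=O_1^\top A_{11},\quad Y=O_2^\top A_{22},\quad \tilde X=\operatorname{diag}(O_1X,0),\quad \tilde Y=\operatorname{diag}(0,O_2Y),$$

and $A_0=A-\tilde X-\tilde Y$.

Given the algorithm's seed and $A_0$, the matrices $X,Y$ are independent and standard Gaussian. By construction, $A_0^\top\tilde X$, $A_0^\top\tilde Y$, $\tilde X^\top\tilde Y$ and $\tilde X\tilde Y^\top$ all vanish. Moreover, $SA=SA_0$ and $A^\top y=A_0^\top y$. The normal equations therefore read

$$\begin{pmatrix}X^\top X+B_1&C\\ C^\top&Y^\top Y+B_2\end{pmatrix}\begin{pmatrix}x_1^*\\x_2^*\end{pmatrix}=\begin{pmatrix}b_1\\b_2\end{pmatrix}, \tag{4}$$

where $B_1,B_2,C,b_1,b_2$ depend only on $A_0$.

Let $\mathcal G$ be the event

$$1\le\sigma_{\min}(A)\le\|A\|\le3\sqrt N,\qquad \|C^{-1}\|\le N,\qquad \|x_1^*\|,\|x_2^*\|\ge1/N.$$

It has probability $1-o(1)$, for the following reasons.

- The singular values of $A$ lie within $\sqrt d+u$ of $\sqrt N$, except with probability $2e^{-u^2/2}$ (Davidson & Szarek, 2001).
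- Given the first $p$ columns $A_1$, the matrix $C$ is distributed as $(A_1^\top A_1)^{1/2}Z$, with $Z$ square and standard Gaussian. Also $\Pr\{\|Z^{-1}\|>N\}\le2.35\sqrt p/N$ (Sankar et al., 2006).
- With high probability, $\|x^*\|\ge\|A^\top y\|/(9N)\ge\sqrt d/(18N)$. The direction of $x^*$ is uniform.

On $\mathcal G$, we also have $\|x^*\|\le1$ and $\|X\|,\|Y\|,\|A_0\|\le3\sqrt N$.

**Answering the queries.** Normalize each query to have size at most one. The vanishing products above give

$$f(A)=f(A_0)+Nf_1(X)+Nf_2(Y),$$

where $f_1,f_2$ have the same type as $f$. When $\|A_0\|\le3\sqrt N$, their sizes are at most $(2\|A_0\|+1)/N\le1$.

Answer by passing $f_1,f_2$ to independent noisy oracles. On $\mathcal G$, the error is at most $N\eta(1+2N)\le2^{-w}$, unless a Laplace variable exceeds $N$ in modulus. There are at most $N^2$ queries, so all answers are admissible with probability $1-o(1)$.

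Replacing inadmissible answers by exact ones gives an admissible rule. Comparing with that rule shows that

$$\Pr\{\mathcal G,\ \|\hat x-x^*\|\le\epsilon\}\ge1/3.$$

Fix a seed and a value of $A_0$ for which this holds conditionally. From now on, all probabilities are conditional on them.

**Phases.** Phase $s$ consists of the queries that bring the cumulative cost into $((s-1)t_0,st_0]$. Each phase costs at most $t_0+N\le2t_0$.

Let $\Pi_s$ list both oracles' answers in the first $s$ phases. The probability of any value of $\Pi_s$, given $(X,Y)$, is a function of $X$ times a function of $Y$. Hence $X$ and $Y$ are independent given $\Pi_s$.

Put $K=40k^2$ and $\tau=1/(10k)$. A *rule at time $s$* is a randomized function of either $(\Pi_s,X)$ or $(\Pi_s,Y)$ that returns a subspace $\mathcal V\subseteq\mathbb R^d$ of dimension at most $K$. Define

$$a_s(\beta):=\sup_{\text{rules at time }s}\Pr\{\mathcal G,\ \operatorname{dist}(x^*,\mathcal V)\le\beta\}.$$

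The span of $\hat x$ shows that $a_T(\epsilon)\ge1/3$. Since $N^{35T}\epsilon\le N^{-10}$, applying Lemma A.2 $T$ times gives

$$a_0(N^{-10})\ge\tfrac13-T\tau>\tfrac1{10}.$$

This contradicts Lemma A.3. □

**Lemma A.2.** *For $1\le s\le T$ and $2^{-w}\le\beta\le1$, we have $a_{s-1}(N^{35}\beta)\ge a_s(\beta)-\tau$.*

*Proof.* Take any rule at time $s$. By the symmetry of (4), assume it uses $(\Pi_s,Y)$.

Draw $(X,\Pi_{s-1})$. Then draw $Y^{(0)},\dots,Y^{(K)}$ independently from the law of $Y$ given $\Pi_{s-1}$. For each $i$, run phase $s$ on $(X,Y^{(i)})$ with fresh noise, and apply the rule to obtain $\mathcal V^{(i)}$. Let $x^{(i)}$ be the corresponding solution of (4). The runs are exchangeable, and each has the law of the original run.

Call $i$ *successful* if $\mathcal G$ holds for run $i$ and $\operatorname{dist}(x^{(i)},\mathcal V^{(i)})\le\beta$. Call it *isolated* if $x^{(i)}$ is farther than $N^{35}\beta$ from the span of the other solutions.

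The span of $x^{(1)},\dots,x^{(K)}$ is a rule at time $s-1$ using $(\Pi_{s-1},X)$. It therefore suffices to show that $0$ is successful and isolated with probability at most $\tau$.

Suppose otherwise. The expected number of successful isolated indices then exceeds $\tau(K+1)$. With probability at least $\tau/2$, there are at least $\tau(K+1)/2\ge k+1$ of them. By exchangeability and a union bound over subsets, the indices $0,\dots,k$ are all successful and isolated with probability at least $\tau2^{-K-2}$.

On this event, let $M$ have columns $x^{(i)}-x^{(0)}$ for $1\le i\le k$. Let $M_1,M_2$ be its upper and lower halves. Isolation gives $\|Mv\|\ge N^{35}\beta\|v\|_\infty$ for all $v$. The first block row of (4) gives

$$(X^\top X+B_1)M_1+CM_2=0. \tag{5}$$

Thus $\|M_2v\|\le9N^2\|M_1v\|$, and

$$\sigma_{\min}(M_1)\ge\frac{N^{35}\beta}{10N^2\sqrt k}\ge2N^{32}\beta.$$

Now consider a procedure with access only to the noisy oracle for $X$. It simulates $Y$ itself and runs the first $s-1$ phases. It then resamples $Y^{(0)},\dots,Y^{(k)}$ and runs their continuations. The total cost is at most $Tt_0+2(k+1)t_0\le5kt_0$. So it asks at most $\delta nk$ row queries and $\delta pk$ column queries.

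The procedure picks each $\hat x^{(i)}$ uniformly from a $\beta$-net of the unit ball of $\mathcal V^{(i)}$. On the event above, all guesses are within $2\beta$ of their targets with conditional probability at least $(\beta/3)^{K(k+1)}$.

In that case, the matrix $\hat M$ formed from the guesses satisfies $\|\hat M-M\|_F\le4\beta\sqrt k\le N\beta$. Hence $\sigma_{\min}(\hat M_1)\ge N^{32}\beta$. The procedure outputs

$$V=\hat M_1R,\qquad W=-(B_1\hat M_1+C\hat M_2)R,\qquad\text{where }R=(\hat M_1^\top\hat M_1)^{-1/2}.$$

If $\hat M_1$ is rank deficient, it outputs any valid pair. By (5),

$$\|X^\top XV-W\|_F=\left\|\begin{pmatrix}X^\top X+B_1&C\end{pmatrix}(\hat M-M)R\right\|_F\le\frac{9N\cdot N\beta}{N^{32}\beta}\le N^{-27}.$$

The event in Theorem 3.2 thus has probability at least

$$\tau2^{-K-2}(\beta/3)^{K(k+1)}\ge e^{-O(w^4)}.$$

Since $pk\ge w^6/2$, this contradicts that theorem. □

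**Lemma A.3.** *We have $a_0(N^{-10})\le1/10$.*

*Proof.* Let $\beta=N^{-10}$, and assume by symmetry that the rule uses $Y$. Then $\mathcal V$ is independent of $X$.

If the rule succeeds, some point $z$ of a $\beta$-net of the unit ball of $\mathcal V$ lies within $2\beta$ of $x^*$. This implies $\|z_1\|\ge1/(2N)$. With $v=z_1/\|z_1\|$, equation (4) gives

$$\|X^\top Xv-u\|\le36N^2\beta\le1$$

for a vector $u$ determined by $z$.

Given $Xv$, the component of $X^\top Xv$ orthogonal to $v$ is $\mathcal N(0,\|Xv\|^2I_{p-1})$. Apply Lemma A.1(a) first to $Xv$ and then to this component. For fixed $z$, the displayed event has probability at most $2e^{-p}$. The net has only $e^{O(w^3)}$ points, so a union bound completes the proof. □

### A.3. Proof of Theorem 3.2

Put

$$L:=\lceil\log_2w\rceil,\qquad D:=\lceil32Lwk\rceil,\qquad m:=k+LD=O(w^2\log^2w).$$

For symmetric $M\in\mathbb R^{n\times n}$, define $\Phi(M):=\prod_i\max(1,|\lambda_i(M)|)$. The first lemma finds one subspace on which a whole convex family of quadratic forms is bounded.

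**Lemma A.4.** *Let $\mathcal M=-\mathcal M$ be a compact convex set of symmetric $n\times n$ matrices, and let $M^*$ maximize $\Phi$ on it. Let $M_0$ be symmetric with $\|M_0-M^*\|\le1/n$. Let $U$ be spanned by the eigenvectors of $M_0$ whose eigenvalues exceed one in modulus. Then $|v^\top Mv|\le41n^2$ for every $M\in\mathcal M$ and every unit vector $v\perp U$.*

*Proof.* Weyl's inequality gives $\Phi(M+E)\le(1+\|E\|)^n\Phi(M)$. Also $\Phi(aM)\le a^n\Phi(M)$ for $a\ge1$. For $|t|\le1/n$, we have $M^*+tM\in(1+1/n)\mathcal M$. Therefore

$$\Phi(M_0+tM)\le e^2\Phi(M^*)\le e^3\Phi(M_0).$$

Let $g_1(t)$ and $g_2(t)$ be the determinants of the compressions of $M_0+tM$ to $U$ and to $U+\mathbb Rv$. An empty determinant equals one.

Compression does not increase singular values. Both polynomials are thus bounded by $e^3\Phi(M_0)$ on $[-1/n,1/n]$. Their degrees are at most $n$, so Bernstein's inequality gives $|g_i'(0)|\le n^2e^3\Phi(M_0)$.

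Since $U$ is invariant under $M_0$,

$$g_2'(0)=g_1(0)\,v^\top Mv+g_1'(0)\,v^\top M_0v.$$

Now use $|g_1(0)|=\Phi(M_0)$, $|v^\top M_0v|\le1$ and $2e^3<41$. □

The next lemma shows that a small perturbation of a fresh block of columns can cancel second-order terms.

**Lemma A.5.** *Let $q\le nk$. For $t\le q$, fix symmetric $\Omega_t\in\mathbb R^{n\times n}$ and $\Lambda_t\in\mathbb R^{n\times D}$ with $\|\Omega_t\|_F\le1$ and $\|\Lambda_t\|_F\le N$. Fix a subspace $U\subseteq\mathbb R^n$, and let $P$ project onto $U^\perp$. Let $\bar X=(I-\theta^2P)^{1/2}Z$, where $0<\theta\le1/2$ and $Z\in\mathbb R^{n\times D}$ is standard Gaussian. Define*

$$J\Psi=(\langle2\Omega_t\bar X+\Lambda_t,P\Psi\rangle)_{t\le q},\qquad Q(\Delta)=(\langle\Omega_t,\Delta\Delta^\top\rangle)_{t\le q}.$$

*With probability at least $1-2^{-5h}$, there is a subspace $U'\supseteq U$ with the following properties.*

*(a) $\dim U'\le\dim U+n/(4L)$.*

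*(b) $U'$ belongs to a list of at most $2^{3h}$ subspaces determined by $U$ and the $\Omega_t$.*

*(c) For every matrix $\Delta$ with columns in $U'^\perp$,*

$$Q(\Delta)=J\Psi(\Delta)+\eta z(\Delta),\qquad \|\Psi(\Delta)\|_F,\ \|z(\Delta)\|\le N^3\|\Delta\|_F^2,$$

*where $\Psi$ is continuous and $\Psi=P\Psi$.*

*Proof.* For $\omega\in\mathbb R^q$, write $\Omega(\omega)=\sum_t\omega_t\Omega_t$, and define $\Lambda(\omega)$ likewise. Put $M(\omega)=P\Omega(\omega)P$. The adjoint of $J$ is

$$J^*\omega=P(2\Omega(\omega)\bar X+\Lambda(\omega)).$$

Let

$$\mathcal K=\{\omega:\|J^*\omega\|_F^2+\eta^2\|\omega\|^2\le1\}.$$

Fix an $N^{-4}$-net of the ball of radius $1/\eta$ in $\mathbb R^q$. It can be chosen with at most $(3N^4/\eta)^q\le2^{3h}$ points.

Put $r=\lceil n/(4L)\rceil$, so that $rD\ge8h$. Suppose $\omega'$ is a net point for which $M(\omega')$ has at least $r$ eigenvalues exceeding one in modulus. Then $2P\Omega(\omega')(I-\theta^2P)^{1/2}$ has at least $r$ singular values that are at least one. Lemma A.1(a) gives

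$$\Pr\{\|J^*\omega'\|_F\le2\}\le(4e/(rD))^{rD/2}\le e^{-8h}.$$

Gaussian concentration gives $\Pr\{\|Z\|_F>N^2/2\}\le2^{-6h}$. Except with probability $2^{-5h}$, therefore, $\|\bar X\|_F\le N^2$ and every such net point has $\|J^*\omega'\|_F>2$.

On this event, take a net point $\omega'$ within $N^{-4}$ of a maximizer $\omega^*$ of $\Phi(M(\omega))$ over $\mathcal K$. Since $\sqrt q\le N$,

$$\|M(\omega')-M(\omega^*)\|\le N^{-3},\qquad \|J^*\omega'\|_F\le1+N^{-3}(2N^2+N)\le2.$$

So $M(\omega')$ has fewer than $r$ eigenvalues exceeding one in modulus. Add their eigenvectors to $U$ to form $U'$. This proves (a) and (b).

Apply Lemma A.4 to $M(\mathcal K)$. For $\omega\in\mathcal K$ and $\Delta$ as in (c), it gives

$$|\omega^\top Q(\Delta)|\le41n^2\|\Delta\|_F^2\le N^3\|\Delta\|_F^2.$$

The minimum-norm solution $(\Psi,z)$ of $J\Psi+\eta z=Q$ is linear in $Q$ and satisfies $\Psi=P\Psi$. Its norm is

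$$\left(Q^\top(JJ^*+\eta^2I)^{-1}Q\right)^{1/2}=\max_{\omega\in\mathcal K}\omega^\top Q.$$

This proves (c). □

*Proof of Theorem 3.2.* Fix the procedure's seed. There are at most $2^{3h}$ transcripts $\pi$, and each determines the queries and the output. Let $\ell_\pi(X)$ be the probability of $\pi$ given $X$. Let $\mathcal W_\pi$ be the event in the theorem for the output of $\pi$. We must bound $\sum_\pi\mathrm E[\ell_\pi1_{\mathcal W_\pi}]$.

**Step 1: making the column queries linear.** Let $I(\pi)$ index a $k\times k$ row submatrix $V_0$ of $V$ with largest absolute determinant. By Cramer's rule, all entries of $VV_0^{-1}$ have modulus at most one. Hence

$$\|V_0^{-1}\|\le\sqrt{pk}\le N. \tag{6}$$

For a fixed index set $I$ of size $k$, reorder the columns as

$$X=(X_0,X_1,\dots,X_L,X_*).$$

Here $X_0$ consists of the columns in $I$, and each of $X_1,\dots,X_L$ has $D$ columns. The block $X_*$ has $p-m\ge p/2$ columns. Write $X^\circ=(X_0,\dots,X_L)$.

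When $\|X\|\le3\sqrt N$, rounding $X^{\circ\top}X^\circ$ to a grid of mesh $\eta N^{-4}$ gives one of at most $2^{3wm^2}$ matrices $\Gamma$.

For fixed $(I,\Gamma)$, modify the oracle by substituting $\Gamma$ for $X^{\circ\top}X^\circ$ in every column query. Let $\ell^{I,\Gamma}_\pi$ be the resulting transcript probabilities. They sum to one over $\pi$. If $\Gamma$ is the correct rounding, the query values change by at most $\eta$ in total. Thus (2) gives

$$\sum_\pi\mathrm E[\ell_\pi1_{\mathcal W_\pi}]\le e\sum_{I,\Gamma}\ \sum_{\pi:I(\pi)=I}\mathrm E[\ell_\pi^{I,\Gamma}1_{\mathcal W_\pi}]. \tag{7}$$

Fix one term, and abbreviate $\ell=\ell_\pi^{I,\Gamma}$. We will prove

$$\mathrm E[\ell1_{\mathcal W_\pi}]\le e^4N^{-5\delta pk}\,\mathrm E\,\ell+2^{-4h}. \tag{8}$$

Given $X_*$ with $\|X_*\|\le3\sqrt N$, the $q\le nk$ modified queries have the form

$$f_t=\text{constant}+\sum_{b=0}^L\left(\langle\Omega_t,X_bX_b^\top\rangle+\langle\Lambda_{t,b},X_b\rangle\right),\qquad \|\Lambda_{t,b}\|_F\le N.$$

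For column queries, $\Omega_t=0$. For row queries, neither $\Omega_t$ nor $\Lambda_{t,b}$ depends on $X_*$.

**Step 2: decomposing the Gaussian matrix.** Let

$$\theta_b=N^{-10(2^b+1)},\qquad\text{so that }\ \theta_0=N^{-20},\quad\theta_b=N^{10}\theta_{b-1}^2.$$

Draw independent standard Gaussian matrices $Z_b,\Xi_b$ of the same shape as $X_b$. Start with $U_L=\{0\}$. For $b=L,\dots,0$, let $P_b$ project onto $U_b^\perp$, and put

$$\bar X_b=(I-\theta_b^2P_b)^{1/2}Z_b,\qquad\Delta_b=\theta_bP_b\Xi_b,\qquad X_b=\bar X_b+\Delta_b.$$

For $b\ge1$, obtain $U_{b-1}$ by applying Lemma A.5 to $U_b$ and $\bar X_b$. If its conclusion fails, or $\|X_*\|>3\sqrt N$, put $U_{b-1}=U_b$.

Each $P_b$ depends only on $X_*$ and the $Z_{b'}$ with $b'>b$. Hence the matrix $X$ constructed in this way is standard Gaussian.

Let $\mathcal H$ be generated by $X_*,Z_0,\dots,Z_L$. Given $\mathcal H$, the $\Delta_b$ are independent Gaussians. The vector of query values is

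$$F=\bar F+\sum_{b=0}^L\big(J_b\Delta_b+Q(\Delta_b)\big),\qquad J_b\Delta=(\langle2\Omega_t\bar X_b+\Lambda_{t,b},\Delta\rangle)_t, \tag{9}$$

where $\bar F$ is $\mathcal H$-measurable.

Let $\mathcal E\in\mathcal H$ be the event that $\|X_*\|\le3\sqrt N$ and all applications of Lemma A.5 succeed. Then

$$\Pr\{\|X_*\|\le3\sqrt N,\ \mathcal E^c\}\le L2^{-5h}.$$

On $\mathcal E$, we have $\dim U_0\le n/4$.

**Step 3: making the row queries linear.** Condition on $\mathcal H$, and assume $\mathcal E$. Lemma A.5 gives

$$Q(\Delta_{b-1})=J_b\Psi_b(\Delta_{b-1})+\eta z_b(\Delta_{b-1}).$$

Change variables by

$$\xi_0=\Delta_0,\qquad\xi_b=\Delta_b+\Psi_b(\Delta_{b-1})\quad(1\le b\le L). \tag{10}$$

This map is triangular. It is therefore a volume-preserving bijection of the linear space supporting $\Delta=(\Delta_0,\dots,\Delta_L)$.

Let $\mathcal B=\{\Delta:\|\Delta_b\|_F\le N^2\theta_b\text{ for all }b\}$. Gaussian concentration gives $\Pr\{\Delta\notin\frac12\mathcal B\mid\mathcal H\}\le2^{-5h}$. On $\mathcal B$,

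$$\|\Psi_b\|_F,\ \|z_b\|\le N^7\theta_{b-1}^2=N^{-3}\theta_b.$$

This has three consequences.

First, the image of $\mathcal B$ under (10) contains $\frac12\mathcal B$. This follows by inverting (10) one block at a time.

Second, the Gaussian log-densities at $\Delta\in\mathcal B$ and at its image differ by at most $L(N^{-1}+N^{-6}/2)\le1$.

Third, by (9), on $\mathcal B$,

$$\Big\|F-\bar F-\sum_bJ_b\xi_b\Big\|_1\le\eta\sum_{b\ge1}\|z_b\|_1+\|Q(\Delta_L)\|_1\le\eta LN^{-2}+N^6\theta_L^2\le\eta.$$

The last inequality uses $2^L\ge w$.

Let $\tilde\ell(\xi)$ be the likelihood of the answers in $\pi$ when the query values are $\bar F+\sum_bJ_b\xi_b$. Combine the three consequences with (2). For every measurable set $\mathcal A$,

$$\mathrm E[\ell\,1_{\Delta_0\in\mathcal A}1_{\mathcal B}\mid\mathcal H]\le e^2\,\mathrm E[\tilde\ell(\Delta)1_{\Delta_0\in\mathcal A}\mid\mathcal H], \tag{11}$$

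and also

$$\mathrm E[\tilde\ell(\Delta)\mid\mathcal H]\le e^2\,\mathrm E[\ell\mid\mathcal H]+2^{-5h}. \tag{12}$$

**Step 4: finding unobserved directions.** Define the subspace

$$\mathcal S=\{E\in\mathbb R^{n\times k}:E=P_0E,\ J_0E=0\}.$$

Define $\mathcal S'\supseteq\mathcal S$ in the same way, but impose $(J_0E)_t=0$ only for row queries. On $\mathcal E$, we have $\dim\mathcal S'\ge nk/2$. The codimension of $\mathcal S$ in $\mathcal S'$ is at most $\delta pk$.

The space $\mathcal S'$ is determined by $U_0$ and $Z_0$. By Lemma A.5(b), on $\mathcal E$ the space $U_0$ lies in a deterministic list of at most $2^{3hL}$ subspaces of dimension at most $n/4$.

Fix a member of this list, and condition on $Z_0$. The matrix $X_*$ is still standard Gaussian. For an orthonormal basis $(E_i)$ of the corresponding $\mathcal S'$, put $G=\sum_iE_iE_i^\top$. Then $0\preceq G\preceq kI$ and $\operatorname{tr}G\ge nk/2$. Lemma A.1(b) gives

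$$\sum_i\|X_*^\top E_i\|_F^2=\operatorname{tr}(X_*^\top GX_*)\ge nkp/8, \tag{13}$$

except with probability $e^{-np/64}$.

Take a union bound over the list. Since $2^{3hL}e^{-np/64}\le2^{-5h}$, the probability that $\mathcal E$ holds and (13) fails for the actual $U_0$ is at most $2^{-5h}$. Let $\mathcal E'\in\mathcal H$ be the event that both hold.

On $\mathcal E'$, consider the map $E\mapsto X_*^\top E$ on $\mathcal S'$. It has rank at most $pk$ and squared norm at most $36n$. If $\nu$ of its squared singular values are at least $n/16$, then (13) gives

$$36n\nu+pkn/16\ge nkp/8.$$

Thus $\nu\ge pk/576\ge2\delta pk$. By interlacing, the restriction to $\mathcal S$ has at least $\delta pk$ singular values that are at least one.

**Step 5: bounding the success probability.** Partition the rows of $V$ according to the blocks of $X$. The last block of $X^\top XV$ is $X_*^\top(\sum_bX_bV_b+X_*V_*)$.

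On $\mathcal B\cap\mathcal E'$, the terms containing $\Delta_b$ with $b\ge1$ have total norm at most $3\sqrt N\,LN^2\theta_1\le N^{-27}$. If $\mathcal W_\pi$ also holds, (6) gives

$$\|X_*^\top\Delta_0-a\|_F\le2N^{-26}\le N^{-5}\theta_0 \tag{14}$$

for an $\mathcal H$-measurable matrix $a$. Let $\mathcal A$ be the set of $\Delta_0$ satisfying (14).

The function $\tilde\ell(\Delta)$ does not depend on the component of $\Delta_0$ in $\mathcal S$. Integrate that component first. Step 4 and Lemma A.1(a) give, on $\mathcal E'$,

$$\mathrm E[\tilde\ell(\Delta)1_{\Delta_0\in\mathcal A}\mid\mathcal H]\le N^{-5\delta pk}\,\mathrm E[\tilde\ell(\Delta)\mid\mathcal H].$$

Combine this with (11) and (12), and average over $\mathcal H$. Since $\ell\le1$, the exceptional events and additive terms contribute at most $(L+3)2^{-5h}\le2^{-4h}$. This proves (8).

Finally, sum (8) in (7). The success probability is at most

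$$e\,p^k\,2^{3wm^2}\left(e^4N^{-5\delta pk}+2^{-h}\right).$$

We have $k\log p+wm^2=O(w^5\log^4w)=o(pk)$ and $h\ge wpk$. The bound is therefore at most $e^{-\delta pk}$. □

### A.4. Proof of Proposition 4.1

Put $\alpha=\gamma/(8(2+\gamma))$ and $\rho=N^{-2\alpha}$. Since $d^2\le N^{1-8\alpha}$, the two sketch sizes satisfy (3). With probability at least $0.9$, their composition has distortion at most $3\rho$ on the column space of $A$.

The composed sketch has operator norm at most $\sqrt N$, and $2^{-w}\le\epsilon^3$. Reading $B$ entry by entry therefore introduces Frobenius error at most $N\epsilon^3$. Since $\sigma_{\min}(A)\ge\epsilon$, the computed matrix satisfies

$$(1-4\rho)A^\top A\preceq\tilde H\preceq(1+4\rho)A^\top A.$$

Let $e_t=\|A(x_t-x^*)\|$, so that $e_0\le1$. While $e_t\le1$, we have $\|x_t\|\le2/\epsilon$. The computed residual then has error at most $2\sqrt N\epsilon^2$ and norm at most $4$. Its product with $A^\top$ is read with error at most $4\sqrt d\,\epsilon^3$.

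Using $\|A\tilde H^{-1}A^\top\|\le2$ and $\|A\tilde H^{-1}\|\le2/\epsilon$, we obtain

$$e_{t+1}\le\frac{4\rho}{1-4\rho}\,e_t+12\sqrt N\epsilon^2\le N^{-\alpha}e_t+\epsilon/4.$$

Hence $\lceil\log(2/\epsilon)/(\alpha\log N)\rceil$ iterations suffice.

Forming the sketch takes $O(Nd+md\log m)=O(Nd)$ operations. Reading it, and forming and inverting $\tilde H$, take $O(rd^2+d^3)=O(Nd)$. Each iteration uses $N+d$ row queries and $O(Nd)$ operations. □
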